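\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{hyperref}

\declaretheorem[name=Theorem,numberwithin=section]{thm}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{question}[thm]{Question}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newtheorem{mydef}[thm]{Definition}

\title{The Multiple Caching Game beyond the Counting Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the \emph{Multiple Caching Game}, a searcher has to collect $d$ treasures from $n$ boxes with $d$ queries, each naming at most $k$ boxes. We study the range $n\le d(k-1)$, where the counting bound $k^d/\binom{n+d-1}{d}$ is not attained. For $k=2$ we find the exact value for all $n$ and $d$; it tends to $(n-1)!/(n-1)^{n-1}$ as $d\to\infty$. For every $k\ge2$ we find the exact value when $n=d(k-1)$.

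J\'anosik, Mikl\'os, Simon and Z\'olomy showed, for $(n,d,k)=(3,3,2)$, that the value depends on whether the revealed treasure is chosen by an adversary, at random, or by an ally of the searcher. For $k=2$ we prove that an ally who shares the searcher's random choices makes a difference exactly when $3\le n\le d$. For every fixed $k\ge2$ we prove that any two of the three values differ, for suitable $d$, by a factor exponential in $n$.
\end{abstract}

\section{Introduction}

The Multiple Caching Game is due to P\'alv\"olgyi \cite{P}, and grew out of Cs\'oka's work \cite{C} on Alpern's Caching Game \cite{AFLC}. A hider (he) puts $d$ treasures into $n$ boxes, and a box may get any number of them. In each of $d$ rounds the searcher (she) names at most $k$ boxes. If all of these are empty, she loses. Otherwise the hider \emph{answers} with a nonempty one, and one treasure is taken out of it. She wins by surviving all $d$ rounds. Her winning probability under optimal play is denoted by $v_M(n,d,k)$. All three parameters are positive integers, and $k\le n$.

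A counting argument of Cs\'oka \cite{C} and P\'alv\"olgyi \cite{P} gives
\begin{equation}\label{counting}
v_M(n,d,k)\le \frac{k^d}{\binom{n+d-1}{d}},
\end{equation}
and P\'alv\"olgyi proved that equality holds if $n$ is large in terms of $d$ and $k$. J\'anosik, Mikl\'os, Simon and Z\'olomy \cite{JMSZ} conjectured equality for $n\ge d(k-1)+1$, and proved it for $d\le3$.

This paper is about the complementary range $n\le d(k-1)$. Here \eqref{counting} is strict, because its right side increases when we pass from $d-1$ to $d$, while the value does not \cite[Theorem 2.3 and Remark 3.4]{JMSZ}. P\'alv\"olgyi asked what happens for such small $n$. The only non-trivial value in this range that we know from the literature is $v_M(3,3,2)=\frac35$, found in \cite{JMSZ} with the help of a computer. It is also known that the value stays positive as $d\to\infty$:

\begin{thm}[{\cite[Theorem 1.9]{JMSZ}}]\label{old}
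For $2\le k\le n$, the numbers $v_M(n,d,k)$, $d=1,2,\dots$, are bounded below by a positive constant $c(n,k)$.
\end{thm}

Our main result solves the game completely for queries of size two.

\begin{restatable}{thm}{pairs}\label{pairs}
Let $n\ge2$ and $d\ge1$, and write $d=q(n-1)+r$ with $0\le r<n-1$. Then
\[
v_M(n,d,2)=\frac{(q+2)^r\,(q+1)^{n-1-r}}{\binom{n+d-1}{d}}.
\]
In particular, $\displaystyle\lim_{d\to\infty}v_M(n,d,2)=\frac{(n-1)!}{(n-1)^{n-1}}$.
\end{restatable}

The limit is therefore the best possible constant in Theorem \ref{old} for $k=2$. For larger queries we find the value at the largest $n$ of our range.

\begin{restatable}{thm}{boundary}\label{boundary}
If $d,k\ge2$ and $n=d(k-1)$, then
\[
v_M(n,d,k)=\Bigl(1-\frac1{2k}\Bigr)\frac{k^d}{\binom{n+d-1}{d}}.
\]
\end{restatable}

P\'alv\"olgyi also asked whether it matters who chooses the answer. Following \cite{JMSZ}, we compare the \emph{adversary revealer} of the original game with two others. The \emph{random revealer} takes out a uniformly random one of the treasures lying in the queried boxes. The \emph{cooperative revealer} sees the contents of the boxes and follows a plan agreed with the searcher beforehand. The plan may be drawn at random, unseen by the hider. The values of these games are denoted by $v_{Mr}$ and $v_{Mc}$. One of the main results of \cite{JMSZ} is that the three values are different for $(n,d,k)=(3,3,2)$, where they are $\frac35$, $\frac{12}{19}$ and $\frac23$. We strengthen this in two ways. First, we decide for $k=2$ when the revealer matters.

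\begin{restatable}{thm}{matters}\label{matters}
Let $n\ge2$ and $d\ge1$. Then $v_M(n,d,2)<v_{Mc}(n,d,2)$ if and only if $3\le n\le d$.
\end{restatable}

Second, we show that the differences can be very large.

\begin{restatable}{thm}{gaps}\label{gaps}
Let $2\le k<n$ and $s=\lfloor (n-1)/k\rfloor$.
\begin{itemize}
\item[(a)] If $d\ge 4n/\lfloor k/2\rfloor$, then $v_{Mc}(n,d,k)=k/n$.
\item[(b)] If $d\ge s$, then $v_{Mr}(n,d,k)\le d\cdot s!/s^s$.
\item[(c)] $\lim_{d\to\infty}v_{Mr}(n,d,k)=k/n$.
\end{itemize}
\end{restatable}

Since $s!/s^s\le e\sqrt{s}\,e^{-s}$, it follows that for fixed $k$ both $v_{Mc}/v_{Mr}$ and $v_{Mr}/v_M$ can be exponentially large in $n$ (Corollary \ref{ratios}).

In Section 2 we introduce search strategies driven by a shuffled deck of cards. Section 3 contains the proofs of Theorems \ref{pairs} and \ref{boundary}. In Section 4 we compare the revealers. The exact value for $k\ge3$ and $n<d(k-1)$ remains open in general.

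\section{The Multiple Caching Game and a deck of cards}

An \emph{allocation} is a vector $x=(x_1,\dots,x_n)$ of non-negative integers with sum $d$, and $e_i$ is the $i$-th unit vector. Throughout the paper we put
\[
M=n+d-1,\qquad N=\binom{M}{d}=\binom{M}{n-1},
\]
so there are $N$ allocations. The games are finite, so against a fixed strategy of the hider it is enough to consider deterministic searchers. We use the following known facts \cite[Theorems 2.3, 2.8 and 3.10]{JMSZ}:
\begin{equation}\label{known}
v_M(n,d+1,k)\le v_M(n,d,k),\qquad
v_M\le v_{Mr}\le v_{Mc}\le\min\Bigl\{\frac kn,\frac{k^d}{N}\Bigr\}.
\end{equation}
The bound $k/n$ holds for every revealer, as the hider can put everything into one random box.

\begin{mydef}
In a \emph{card strategy}, the searcher shuffles $M$ distinct cards uniformly and deals one onto each box. After each answer but the $d$-th, she discards the card of the answering box and deals the next card onto that box. Her queries may depend on the cards dealt so far, on the answers and on private coin flips, but not on the order of the undealt cards.
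\end{mydef}

The $n$ cards lying on the boxes are \emph{on the table}. To query some cards means to query the boxes under them. We call a card \emph{dead} if it is dealt onto an empty box, and \emph{live} otherwise. The content of a box changes only when it answers. Hence a query fails exactly when all its cards are dead, and only live cards are discarded.

At the start of round $t$ some box is nonempty, so at most $n-1$ dead cards have been dealt. At most $d$ live cards have been dealt: $t-1$ were discarded, and at most $d-t+1$ are on the table. If round $d$ is reached, all $M$ cards have been dealt, and both bounds are equalities. If the searcher loses earlier, we go through the undealt cards in order, declare them dead until there are $n-1$ dead cards, and declare the rest live. Thus there are always exactly $n-1$ dead and $d$ live cards.

The hider has a lot of influence on the positions of the dead cards in the deck. The next lemma says that he has none on which cards they are. It is an instance of the predictable sampling theorem of Kallenberg \cite{K}, and we include a direct proof.

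\begin{lemma}\label{cards}
Fix an allocation, a card strategy, and a revealing strategy that does not depend on the order of the undealt cards. Condition on everything that has happened up to some moment, by which $i$ dead cards have been dealt. Then the remaining dead cards form a uniformly random $(n-1-i)$-element subset of the undealt cards. In particular, the set of all dead cards is uniformly distributed over its $N$ possible values.
\end{lemma}

\begin{proof}
Fix all the coin flips of both players. The order of the undealt cards is still uniform. Whether the card in a given position is dead is determined by the cards before it.

To each order of the undealt cards, assign the order that lists first the $n-1-i$ dead cards and then the live cards, both as they appeared. This map is injective. Indeed, having recovered the first few cards of the original order, we know whether the next one is dead, so we know from which of the two lists to take it. The map is therefore a bijection on the set of orders. Hence the first $n-1-i$ cards of the image form a uniformly random subset.
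\end{proof}

\begin{cor}\label{turan}
Let $\mathcal H$ be a family of sets of cards, each of size at most $k$, such that any $n$ cards contain a member of $\mathcal H$. Suppose that exactly $f$ of the sets of $n-1$ cards contain no member of $\mathcal H$. Then $v_M(n,d,k)\ge f/N$.
\end{cor}

\begin{proof}
In each round the searcher queries a member of $\mathcal H$ that is on the table. She can lose only if some member consists of dead cards. By Lemma \ref{cards}, this has probability $1-f/N$.
\end{proof}

\begin{remark}\label{room}
If $M\ge dk$, then $\mathcal H$ may consist of $d$ disjoint sets of size $k$, since only $d-1$ cards are off the table. Then $f=k^d$, which is the counting bound. Our range $n\le d(k-1)$ is exactly the one in which the deck is too small for this. There we need both a different deck and a better upper bound.
\end{remark}

\section{Exact values for many treasures}

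\subsection{The $(4,4,2)$ game}

We begin with an example. Take three spades, two hearts and two clubs. Among the four cards on the table there are always two of the same suit, and the searcher queries such a pair.

Suppose that the allocation is $(2,0,1,1)$ and the deck is $\spadesuit\,\heartsuit\,\spadesuit\,\clubsuit\,\clubsuit\,\spadesuit\,\heartsuit$. The heart on box 2 is dead. The first query is $\{1,3\}$; say that the hider answers 3. Box 3 receives a dead club, and the next query is $\{3,4\}$. Box 4 answers and receives a dead spade, so she queries $\{1,4\}$. Box 1 answers and receives a live heart, and the query $\{1,2\}$ finds the last treasure.

In general she wins whenever the three dead cards have different suits. This has probability $3\cdot2\cdot2/\binom73=\frac{12}{35}$, whatever the hider does. The counting bound is $\frac{16}{35}$, but we will see that $\frac{12}{35}$ is the value of the game.

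\subsection{Queries of size two}\label{sec:pairs}

\pairs*

\begin{proof}
Let $P=(q+2)^r(q+1)^{n-1-r}$. Its $n-1$ factors have sum $M$ and differ by at most one. So $P$ is the largest product of $n-1$ positive integers with sum at most $M$.

\medskip
\emph{Upper bound.} The hider chooses the allocation uniformly. He maintains positive integer \emph{weights} $m_1,\dots,m_n$, all equal to $1$ at the start, and plays as follows.
\begin{itemize}
\item If the query is $\{i,j\}$ and both boxes are nonempty, he answers $i$ with probability $\frac{m_j}{m_i+m_j}$, and $j$ otherwise.
\item After the answer $i$ to the query $\{i,j\}$, whether it was forced or not, he replaces $(m_i,m_j)$ by $(1,m_i+m_j)$.
\item After the answer $i$ to the query $\{i\}$, he replaces $m_i$ by $1$.
\end{itemize}

Fix a deterministic searcher. Call a sequence $a=(a_1,\dots,a_t)$ \emph{admissible} if each $a_u$ belongs to the query that she makes after the answers $a_1,\dots,a_{u-1}$. Such a sequence determines the weights $m_l(a)$ after round $t$. Let $\pi(a)$ be the product of one factor for each round: $\frac{m_j}{m_i+m_j}$, with the weights before that round, for the answer $i$ to $\{i,j\}$, and $1$ for the answer to a single box. The factors of the possible answers to a query add up to at most $1$. Hence the sum of $\pi(a)$ over the admissible sequences of length $d$ is at most $1$.

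We claim the following. Let $a$ be admissible of length $t$, and let $y$ be an allocation of $d-t$ treasures. If the initial allocation is $y+e_{a_1}+\dots+e_{a_t}$, then the first $t$ answers are $a$ with probability
\begin{equation}\label{posterior}
\pi(a)\prod_{l:\,y_l=0}m_l(a).
\end{equation}

This is clear for $t=0$. For the induction step let $i=a_t$. Write $\pi,m$ for the values before round $t$, and $\pi',m'$ for those after it. The allocation before this round is $y+e_i$, so the first $t-1$ answers are as required with probability
\[
p=\pi\prod_{l\ne i:\,y_l=0}m_l .
\]
Since $m_i'=1$, it makes no difference whether box $i$ is included in the product in \eqref{posterior}. There are three cases.
\begin{itemize}
\item The query is $\{i\}$. The answer is forced, $\pi'=\pi$, and the other weights are unchanged. So \eqref{posterior} equals $p$.
\item The query is $\{i,j\}$ and $y_j>0$. The answer is $i$ with probability $\pi'/\pi$, and the weight of $j$ is in neither product. So \eqref{posterior} equals $p\,\pi'/\pi$.
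\item The query is $\{i,j\}$ and $y_j=0$. The answer is forced, and $\pi'm_j'=\pi m_j$. So \eqref{posterior} equals $p$.
\end{itemize}
This proves the claim.

The searcher wins exactly when the play produces an admissible sequence of length $d$, and such a sequence determines the initial allocation. By \eqref{posterior} with $y=0$, her winning probability is
\[
\frac1N\sum_{a}\pi(a)\prod_{l=1}^n m_l(a).
\]
Each round increases the sum of the weights by at most $1$, so the final sum is at most $n+d$. The box of the last answer has weight $1$, so the other $n-1$ weights have sum at most $M$. Every product is therefore at most $P$, and $v_M(n,d,2)\le P/N$.

\medskip
\emph{Lower bound.} Divide the $M$ cards into $n-1$ suits, $r$ of size $q+2$ and the rest of size $q+1$. Let $\mathcal H$ consist of the pairs of cards of the same suit. Any $n$ cards contain such a pair. A set of $n-1$ cards contains none exactly when it has one card of each suit, and there are $P$ such sets. Corollary \ref{turan} gives $v_M(n,d,2)\ge P/N$.

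Finally, for fixed $n$ and $d\to\infty$ we have $P\sim (d/(n-1))^{n-1}$ and $N\sim d^{n-1}/(n-1)!$, which gives the limit.
\end{proof}

Table \ref{values} lists the first few values. The pairs outside $\mathcal H$ form the Tur\'an graph with $n-1$ classes, and $P$ is its number of $(n-1)$-cliques, which is the extremal number in Zykov's theorem \cite{Z}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|cccccc|c|}
\hline
 & $d=1$ & $d=2$ & $d=3$ & $d=4$ & $d=5$ & $d=6$ & $d\to\infty$\\ \hline
$n=3$ & $2/3$ & $2/3$ & $3/5$ & $3/5$ & $4/7$ & $4/7$ & $1/2$\\
$n=4$ & $1/2$ & $2/5$ & $2/5$ & $12/35$ & $9/28$ & $9/28$ & $2/9$\\
$n=5$ & $2/5$ & $4/15$ & $8/35$ & $8/35$ & $4/21$ & $6/35$ & $3/32$\\ \hline
\end{tabular}
\caption{The values $v_M(n,d,2)$.}\label{values}
\end{table}

\begin{remark}
The constant obtained in \cite{JMSZ} is $c(n,2)=\frac2n\cdot\frac{(n-1)!}{(n-1)^{n-1}}$. The strategy behind it starts with a random pair, and then always pairs the last answering box with a random other box. The factor $\frac2n$ is lost only in the analysis. If $\sigma$ boxes are nonempty, the first query succeeds with probability at least $\min\{1,\frac{\sigma}{n-1}\}$, and the remaining ones with probability $\prod_{j=1}^{\sigma-1}\frac j{n-1}$. So our upper bound shows that their strategy is optimal in the limit $d\to\infty$.
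\end{remark}

\subsection{The case $n=d(k-1)$}

Here the deck is one card short of the one in Remark \ref{room}. The upper bound below is a quantitative form of the reasoning in \cite[Observation 3.1 and Section 3.2]{JMSZ}: with so few boxes, a searcher who always uses $k$ boxes must return to one that did not answer.

\boundary*

\begin{proof}
\emph{Upper bound.} The hider chooses the allocation uniformly, and always answers with a uniformly random nonempty box of the query. Fix a deterministic searcher, and define admissible sequences as before. Call a box \emph{spent} if it belonged to an earlier query without being the answer to that query.

An admissible sequence of length $d$ determines the allocation, so it occurs with probability at most $\frac1N$. If one of its answers is a box that was already spent, then some earlier query contained two nonempty boxes, and the probability is at most $\frac1{2N}$. Give the sequence weight $\frac12$ in this case and weight $1$ otherwise. We have to show that the total weight is at most $(k-\frac12)k^{d-1}$.

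We prove the following by induction on $t\ge1$. If $t$ rounds remain and at most $t(k-1)$ boxes are unspent, then the admissible completions have total weight at most $(k-\frac12)k^{t-1}$. Each answer to the next query has at most $k^{t-1}$ completions. So the statement holds if this query has fewer than $k$ boxes, or contains a spent box. Otherwise the query consists of $k$ unspent boxes, which forces $t\ge2$. After each of the $k$ answers at most $(t-1)(k-1)$ boxes are unspent, and the induction hypothesis applies. The case $t=d$ is what we need.

\medskip
\emph{Lower bound.} We have $M=dk-1$. Take $d-2$ suits of $k$ cards each, and $2k-1$ jokers. If a whole suit is on the table, the searcher queries it. Each suit is used at most once, since one of its cards is then discarded.

Call all other rounds \emph{joker rounds}. There are $d-1$ cards off the table, and in a joker round they include a card of each suit. So in a joker round at most one joker is off the table. In particular there are at most two joker rounds, which she plays as follows.
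\begin{itemize}
\item In the first, no joker has been discarded, so the set $J$ of the first $2k-2$ jokers dealt is on the table. She queries a uniformly random $k$-element subset $E$ of $J$.
\item In the second, all jokers except the discarded one are on the table. She queries the $k-1$ jokers outside $E$, together with a uniformly random one of the $k-1$ remaining cards of $E$.
\end{itemize}

Fix the allocation and the revealing strategy. Let $G$ be the event that exactly one card of each suit and exactly two jokers are live. By Lemma \ref{cards},
\[
\Pr(G)=\frac{k^{d-2}\binom{2k-1}{2}}{N}.
\]
Consider either of her two random choices, and condition on everything that happened before it. Lemma \ref{cards}, applied just after the choice, shows that the conditional probability of $G$ does not depend on what she chose. So the choice remains uniform if we also condition on $G$.

Now condition on $G$. Queries of suits never fail, so the first joker round is reached, and so is the second if the first succeeds. Condition also on the play before the first joker round. This determines which cards of $J$ are live, and there are one or two of them.
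\begin{itemize}
\item Suppose that $J$ has one live card. It is in $E$ with probability $\frac k{2k-2}$. In that case she wins, because the joker outside $J$ is live and belongs to the second joker query.
\item Suppose that $J$ has two live cards. If exactly one is in $E$, she wins. If both are in $E$, one is discarded, and she picks the other in the second joker round with probability $\frac1{k-1}$. Altogether she wins with probability
\[
\frac{k(k-2)+\binom k2\cdot\frac1{k-1}}{\binom{2k-2}{2}}=\frac{k}{2k-2}.
\]
\end{itemize}
Hence her winning probability is at least $\frac{k}{2k-2}\Pr(G)=(k-\frac12)k^{d-1}/N$.
\end{proof}

\section{The three revealers}

\subsection{When the revealer matters for $k=2$}

In Lemma \ref{cards} the revealer does not know the next card. A cooperative revealer can be told the whole deck, and this gives a strict improvement.

\matters*

\begin{proof}
Put $v=v_M(n,d,2)$. If $n=2$, then $v=1$. If $d\le n-1$, then $v=2^d/N$ by Theorem \ref{pairs}. In both cases $v_{Mc}=v$ by \eqref{known}.

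Let $3\le n\le d$. By Theorem \ref{pairs} and \eqref{known},
\begin{equation}\label{below}
v\le v_M(n,n,2)=\frac{3n}{4n-2}\,v_M(n,n-1,2)<\frac2n .
\end{equation}
We will mix two joint plans of the searcher and the revealer.

In the first plan she uses the card strategy of Section \ref{sec:pairs}, with a fixed rule for choosing among the available pairs. The revealer knows the order of the deck, and produces a winning play whenever there is one. Let $g(x)$ be the probability of winning against the allocation $x$. By the lower bound in Theorem \ref{pairs}, $g(x)\ge v$.

Observe that a play is won \emph{only} if the dead cards have different suits. Indeed, in a won play all cards are dealt; discard the card of the last answer too. Each discard leaves a card of the same suit on the table. So each of the $n-1$ suits has a card that is never discarded, and these must be the $n-1$ dead cards.

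Suppose that $x$ has an empty box $Z$ and $\sigma\ge2$ nonempty boxes. We construct a deck that admits both a winning and a losing play. As $d\ge n$, there is a box $B$ with $x_B\ge2$. Let $A$ be another nonempty box. Also, every suit has at least two cards, and some suit $\alpha$ has at least three. Mark one card of each suit, so that $d$ cards are unmarked.

Assign the $n-1$ suits bijectively to the boxes other than $A$, giving $\alpha$ to $B$, and let $\beta$ be the suit of $Z$. Each of these boxes is dealt a card of its suit, marked if the box is empty and unmarked otherwise. Set aside a further unmarked card of suit $\alpha$ and an unmarked card of suit $\beta$. Box $A$ is dealt, in turn, $x_A-1$ other unmarked cards and then the $\alpha$-card set aside. This needs $\sigma+x_A$ unmarked cards in all, and $\sigma+x_A\le d$ because $x_B\ge2$.

The boxes other than $A$ show all the suits, so the only available pair contains $A$. Let the first $x_A-1$ answers be $A$. Then $A$ holds one treasure, and the query is $\{A,B\}$. Let the next card of the deck be the $\beta$-card set aside.
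\begin{itemize}
\item If the answer is $A$, then two cards of suit $\beta$ are dead, so she loses.
\item If the answer is $B$, the new card is live. Continue with arbitrary legal answers, and order the rest of the deck so that empty boxes receive marked cards and nonempty boxes receive unmarked ones. This is possible, since a play uses at most $n-1$ dead and at most $d$ live cards. The dead cards have different suits, so she wins.
\end{itemize}
Take a revealing rule that does not look at the deck and gives the answers of this losing play. It yields a win for at least a fraction $v$ of the decks, and our deck is not among them. Hence $g(x)\ge v+1/M!$.

In the second plan the boxes are put in a uniformly random cyclic order $b_1,\dots,b_n$. She first queries $\{b_1,b_2\}$, and after an answer $b_j$ she queries $\{b_j,b_{j+1}\}$. The revealer answers such a query with $b_j$ whenever he can. This plan surely wins if no box is empty. It wins with probability $\frac2n$ if only one box is nonempty.

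Use the second plan with a small probability $\varepsilon>0$, and the first plan otherwise. Against the allocations of the last paragraph, they win with probability at least $(1-\varepsilon)v+\frac{2\varepsilon}n$, which exceeds $v$ by \eqref{below}. Against all others they win with probability at least $(1-\varepsilon)(v+1/M!)$, which exceeds $v$ for small $\varepsilon$.
\end{proof}

\subsection{The cooperative revealer with many treasures}

We turn to general $k$.

\gaps*

In part (a), the revealer uses his answers to report how many treasures each group of boxes holds. This costs some treasures from groups already explored, so the starting point has to be chosen well. We choose it as in the cycle lemma of Dvoretzky and Motzkin \cite{DM}. No shared randomness is needed here.

\begin{proof}[Proof of Theorem \ref{gaps}(a)]
The upper bound is in \eqref{known}. Let $h=\lfloor k/2\rfloor$, and arrange the boxes in a cycle. Choose $a\in\{1,\dots,n\}$ minimizing $\sum_{i<a}(x_i-d/n)$. Then, for every $\ell\le n$, the $\ell$ consecutive boxes starting at $a$ hold at least $\ell d/n$ treasures. In particular box $a$ is nonempty.

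The first query is a uniformly random $k$-set. With probability $k/n$ it contains $a$, and then the revealer answers $a$. We show that in this case the searcher wins.

Starting at the answering box, she cuts the cycle into consecutive blocks $B_1,\dots,B_m$ of size $h$, the last one possibly smaller. Any two blocks can be queried together. Let $y_j$ be the initial number of treasures in $B_j$. As $hd/n\ge4$,
\begin{equation}\label{prefix}
y_1+\dots+y_j\ge4j\qquad(1\le j<m).
\end{equation}

She explores $B_2,\dots,B_m$ in this order, and always knows the current number of treasures in each explored block. While exploring $B_j$, she queries $B_j$ together with a \emph{partner}. The partner is a nonempty block among $B_2,\dots,B_{j-1}$ if there is one, and $B_1$ otherwise; it is chosen anew in each round. So the partner is nonempty as long as the \emph{stock}, the number of treasures in $B_1\cup\dots\cup B_{j-1}$, is positive. The revealer gives
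\begin{itemize}
\item first $\lfloor y_j/2\rfloor$ treasures from $B_j$,
\item then one treasure from the partner,
\item then one treasure from $B_j$ if $y_j$ is odd, and from the partner if $y_j$ is even.
\end{itemize}
From these answers she learns $\lfloor y_j/2\rfloor$, which is exactly the number of treasures left in $B_j$.

This step can be carried out if the stock is at least $2$. Once $B_j$ is added to the stock, the net change is $y_j/2-\frac32$ or $y_j/2-2$, according to the parity of $y_j$. By induction and \eqref{prefix}, the stock before exploring $B_j$ is at least
\[
y_1-1+\sum_{i=2}^{j-1}\Bigl(\frac{y_i}2-2\Bigr)
=\frac{y_1}2-1+\frac12\sum_{i=1}^{j-1}y_i-2(j-2)\ge3 .
\]
So every step can be carried out. Afterwards she queries each of $B_2,\dots,B_m$ as many times as it has treasures, and then queries $B_1$ until the game ends.
\end{proof}

\subsection{The random revealer}

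For the upper bound, the hider scatters a few treasures at random and puts all the others into one box. The full box makes queries safe, but it also makes the scattered treasures unlikely to be revealed.

\begin{proof}[Proof of Theorem \ref{gaps}(b)]
For $x=(x_1,\dots,x_{n-1})$ write $x!=x_1!\cdots x_{n-1}!$. Let $W(p,j)$ be the maximum, over deterministic search strategies, of
\[
\sum_{x_1+\dots+x_{n-1}=j}\frac1{x!}\,\Pr\bigl(\text{she wins against the allocation }(x,p)\bigr).
\]
We show by induction on $p+j$ that $W(p,j)\le(p+1)k^j$. This is clear for $j=0$, so let $j\ge1$, and let $Q$ be the first query. We use that $x_i/x!=1/(x-e_i)!$ when $x_i\ge1$.
\begin{itemize}
\item Suppose that $n\notin Q$ or $p=0$. A box $i\ne n$ of $Q$ answers with probability at most $x_i$. So the sum is at most $kW(p,j-1)\le(p+1)k^j$.
\item Suppose that $n\in Q$ and $p\ge1$. A box $i\ne n$ of $Q$ answers with probability at most $x_i/(p+1)$, and box $n$ with probability at most $1$. So the sum is at most
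\[
W(p-1,j)+\frac{k-1}{p+1}W(p,j-1)\le pk^j+(k-1)k^{j-1}\le(p+1)k^j .
\]
\end{itemize}

Now let the hider put $d-s$ treasures into box $n$, and each of the other $s$ independently into a uniformly random one of the other boxes. A given $x$ has probability $s!/((n-1)^s\,x!)$. Since $k/(n-1)\le1/s$, we get
\[
v_{Mr}(n,d,k)\le\frac{s!}{(n-1)^s}\,(d-s+1)k^s\le d\cdot\frac{s!}{s^s}.\qedhere
\]
\end{proof}

When $d$ is huge, the searcher can instead use a well-filled box to measure the contents of the others.

\begin{proof}[Proof of Theorem \ref{gaps}(c)]
Again the upper bound is in \eqref{known}. Fix $n$ and $k$, let $d$ be large, and put $L=\lceil\ln d\rceil$. All estimates below are uniform in the allocation.

The first query is a uniformly random $k$-set. With probability $k/n$ it contains a fixed box with at least $d/n$ treasures. At most $3kd/L$ of the queried treasures lie in boxes with fewer than $3d/L$ treasures. So with probability at least $k/n-o(1)$, the answering box $A$ has at least $2d/L$ treasures left. We show that the searcher then wins with probability $1-o(1)$.

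\medskip
\emph{Stage 1: making the other boxes small.} Put $u=\lfloor d/L^4\rfloor$. She treats the boxes $B\ne A$ one after another. A \emph{test} consists of $u$ queries $\{A,B\}$; let $y$ be the number of answers $B$. If $y<2L^3$, she moves on to the next box. Otherwise she queries $\{B\}$ until the number of treasures taken from $B$ since the start of this test is
\[
z=\Bigl\lceil\frac{yd}{2uL}\Bigr\rceil\ge y,
\]
and then she starts a new test of $B$.

Suppose that $A$ holds $a\ge d/L$ treasures and $B$ holds $b$ treasures at the start of a test. As $u\le a$, no query of the test fails. The variable $y$ is hypergeometric. Its mean $\mu=ub/(a+b)$ satisfies
\[
\frac{ub}d\le\mu\le\frac{ubL}d,
\]
and its variance is at most $\mu$. Call the test \emph{good} if $|y-\mu|\le\frac12\max\{\mu,L^3\}$. By Chebyshev's inequality, it is good with probability at least $1-4/L^3$. For a good test there are two cases.
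\begin{itemize}
\item If $y\ge2L^3$, then $\mu\ge L^3$, so $\mu/2\le y\le3\mu/2$. It follows that $b/(4L)\le z\le\lceil 3b/4\rceil\le b$. Thus no query $\{B\}$ fails, and the content of $B$ is multiplied by at most $1-\frac1{4L}$.
\item If $y<2L^3$, then $\mu<4L^3$. So $b\le\mu d/u<8L^7$.
\end{itemize}
Since $d(1-\frac1{4L})^{4L^2}<1$, as long as all tests are good, each box is tested at most $4L^2+1$ times. This gives at most $5nL^2$ tests in all. They take at most $5nd/L^2\le d/L$ treasures from $A$, so the assumption $a\ge d/L$ remains true. The probability that some test is not good is therefore at most $20n/L$. Otherwise Stage 1 ends with at least $d/L$ treasures in $A$, and fewer than $8L^7$ in every other box.

\medskip
\emph{Stage 2: emptying the other boxes.} She again treats the boxes $B\ne A$ one after another. Let $R$ be the total number of remaining treasures, which she knows. She queries $\{A,B\}$ until this number has dropped to $\lfloor R/L^8\rfloor$.

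Throughout this stage at least $d/L^{9n}>16nL^7$ treasures remain. So $A$ always holds at least half of them, and no query fails. After the treatment of $B$, the treasures left in $A$ and $B$ form a uniformly random subset of those that were there before. The subset has at most $R/L^8$ elements, out of at least $R/2$. Hence $B$ is still nonempty with probability at most $8L^7\cdot2/L^8=16/L$.

With probability $1-o(1)$, all remaining treasures are now in $A$, and she wins by querying $\{A\}$ until the end.
\end{proof}

\begin{cor}\label{ratios}
For fixed $k\ge2$ and $n\to\infty$,
\[
\frac{v_{Mc}(n,4n,k)}{v_{Mr}(n,4n,k)}\ge e^{n/k-O(\log n)}
\qquad\text{and}\qquad
\lim_{d\to\infty}\frac{v_{Mr}(n,d,k)}{v_M(n,d,k)}\ge e^{n/k-O(\log n)} .
\]
For $k=2$, the limit is exactly $\frac2n\cdot\frac{(n-1)^{n-1}}{(n-1)!}$.
\end{cor}

\begin{proof}
Let $s=\lfloor(n-1)/k\rfloor$, so that $s!/s^s=e^{-n/k+O(\log n)}$. The first inequality follows from parts (a) and (b) of Theorem \ref{gaps}. For $d\ge s$, \eqref{known} gives
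\[
v_M(n,d,k)\le v_M(n,s,k)\le s!\,(k/n)^s\le s!/s^s .
\]
The limit of $v_M(n,d,k)$ exists by monotonicity and is positive by Theorem \ref{old}. The second inequality now follows from part (c), and the last statement from part (c) and Theorem \ref{pairs}.
\end{proof}

Thus, as $d\to\infty$, the limit of the value is now known for every $k$ with the random and the cooperative revealer, and for $k=2$ with the adversary. The weights in the proof of Theorem \ref{pairs} rely on each query having at most one box that does not answer, and we do not know how to replace them for larger queries.

\begin{question}
What is $\lim_{d\to\infty}v_M(n,d,k)$ for $3\le k<n$?
\end{question}

\begin{thebibliography}{9}

\bibitem{AFLC}
S. Alpern, R. Fokkink, T. Lidbetter and N. S. Clayton,
A search game model of the scatter hoarder's problem,
\emph{Journal of the Royal Society Interface} 9 (2012), 869--879.

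\bibitem{C}
E. Cs\'oka,
Limit theory of discrete mathematics problems,
arXiv:1505.06984.

\bibitem{DM}
A. Dvoretzky and Th. Motzkin,
A problem of arrangements,
\emph{Duke Mathematical Journal} 14 (1947), 305--313.

\bibitem{JMSZ}
\'A. J\'anosik, Cs. Mikl\'os, D. G. Simon and K. Z\'olomy,
Caching and Accumulation Games (also under the title Discrete and Continuous Caching Games),
arXiv:2310.13777.

\bibitem{K}
O. Kallenberg,
Spreading and predictable sampling in exchangeable sequences and processes,
\emph{The Annals of Probability} 16 (1988), 508--534.

\bibitem{P}
D. P\'alv\"olgyi,
All or nothing caching games with bounded queries,
arXiv:1702.00635.

\bibitem{Z}
A. A. Zykov,
On some properties of linear complexes,
\emph{Matematicheskii Sbornik} 24(66) (1949), 163--188.

\end{thebibliography}

\end{document}
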